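# A short proof of robustness and efficiency for variance-minimising linear instrumental variable estimators

Claude

*Autonomous unpublished manuscript*

G-estimators of an exposure effect in a linear instrumental variable (IV) model depend on an index function and on a working model for the outcome. Vansteelandt and Didelez (2015) fit both by minimising the estimated variance of the G-estimator. Their main result is that this estimator remains double-robust and, when the IV distribution is known, is at least as efficient as every member of the class over which one minimises. We give a short, self-contained proof. Both claims follow from a single first-order expansion and from the large-sample limit of the inequality that defines the minimiser. The proof needs no earlier double-robustness theorem, no estimating equation for the index function, and no rate at which the fitted index converges. It thereby removes the $n^{1/4}$ rate condition of the original argument, which we show can fail.

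Key-words: double robustness; empirical efficiency maximisation; G-estimation; instrumental variable; model misspecification.

## 1 Introduction

Instrumental variables $Z$ make it possible to estimate the effect of an exposure $X$ on an outcome $Y$ despite unmeasured confounding (see e.g. Robins, 1994; Hernán and Robins, 2006). When covariates $C$ are adjusted for, G-estimators are double-robust: one correct working model, for either the outcome or the IV, makes them consistent and asymptotically normal (CAN; Robins, 2000; Okui et al., 2012). Their precision can nevertheless be poor under misspecification. For missing data problems, Rubin and van der Laan (2008) and Cao, Tsiatis and Davidian (2009) addressed this by fitting the working model so as to minimise the variance of the final estimator (see also Tan, 2010). Okui et al. (2012) optimised a scalar multiple of a given outcome regression in the IV setting.

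Vansteelandt and Didelez (2015), henceforth VD, minimise over the index function and the outcome model jointly. Their Proposition 8, which we take to be their main result, states that double robustness is preserved and that efficiency within the class is attained. The only proof we know is theirs, and it is brief because it defers several steps. It obtains the behaviour of the outcome parameter from a first-order condition, and convergence of the index parameter by analogy. It relies on Robins (2000) and Okui et al. (2012) for double robustness at a fixed index. Finally, it replaces the estimated parameters by their limits, on the proviso that they converge at faster than $n^{1/4}$ rate. Checking this proviso calls for a second-order analysis of the variance criterion in all its parameters.

In this article we reverse the order of the argument. We first pass to the limit in the inequality that defines the minimiser. For a known IV distribution, the result is the efficiency claim. For a correct outcome model, the same inequality forces the outcome parameter to be consistent. What remains is one expansion, used three times, which we prove from the fundamental theorem of calculus and the variance of a sample mean. The principle behind this expansion is well known: a parameter whose value does not affect unbiasedness may be estimated at no first-order cost (Randles, 1982; Newey and McFadden, 1994, Section 6; van der Vaart and Wellner, 2007). Our contribution is the short route from it to the full result.

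We introduce the models in Section 2 and the expansion in Section 3. The main result is in Section 4, and Section 5 gives examples that clarify its conditions. The propositions are proved in Appendices A and B.

## 2 Linear instrumental variable models

We observe $n$ independent copies of $(Y,X,Z,C)$, with $Y$ and $X$ scalar. The linear IV model with constant exposure effect $\psi^*$, denoted $\mathcal M^{const}$, will enter only through its observable implication

$$E(Y-\psi^*X\mid Z,C)=\omega(C), \tag{1}$$

where $\omega$ is an unknown function. The two parametric working models are

$$\mathcal A_y:\ \omega(C)=m_y(C;\beta^*),\qquad\qquad \mathcal A_z:\ f(Z\mid C)=f(Z\mid C;\gamma^*).$$

Neither needs to be linear, and no model is assumed for the exposure. Let $\hat\gamma$ be an estimator of $\gamma$, such as the maximum likelihood estimator. When $\mathcal A_z$ is misspecified, $\gamma^*$ denotes its probability limit. A *known* law of $Z$ given $C$ is the special case where $\mathcal A_z$ holds and $\hat\gamma=\gamma^*$.

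We write $P_n$ for the sample average and $\mathrm{Var}_n(g)=P_ng^2-(P_ng)^2$. Convergence of random quantities is in probability unless stated otherwise. An estimator $\hat t$ is *asymptotically linear* for $t$ if $\hat t-t=P_n\phi+o_p(n^{-1/2})$ for some $\phi$ with mean zero and finite variance. By the central limit theorem, it is then CAN.

## 3 Double-robust estimation

For a user-specified family of scalar index functions $e(Z,C;\alpha)$, define

$$h(\alpha,\gamma)=e(Z,C;\alpha)-E\{e(Z,C;\alpha)\mid C;\gamma\},$$

$$S(\alpha,\beta,\gamma,\psi)=h(\alpha,\gamma)\{Y-m_y(C;\beta)-\psi X\}.$$

The G-estimator $\hat\psi(\alpha,\beta)$ solves $P_nS(\alpha,\beta,\hat\gamma,\psi)=0$. As this equation is linear in $\psi$,

$$\hat\psi(\alpha,\beta)-\psi^*=\frac{P_nS(\alpha,\beta,\hat\gamma,\psi^*)}{P_n\{h(\alpha,\hat\gamma)X\}}. \tag{2}$$

Moreover, (1) gives

$$E\{S(\alpha,\beta,\gamma,\psi^*)\mid Z,C\}=h(\alpha,\gamma)\{\omega(C)-m_y(C;\beta)\}. \tag{3}$$

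Under $\mathcal A_y$, the right-hand side is zero at $\beta^*$ for all $(\alpha,\gamma)$. Under $\mathcal A_z$, it has mean zero at $\gamma^*$ for all $(\alpha,\beta)$, because $E\{h(\alpha,\gamma^*)\mid C\}=0$. In both cases, one block of parameters must be correct and the others are free.

### 3.1 Estimating functions with free parameters

Let $g(\theta)$ be a function of one observation and of a parameter $\theta$ in an open subset of $\mathbb R^d$. We call $g$ *regular* if it is smooth in $\theta$, and if $g$ and each of its partial derivatives is bounded on each compact set by some square-integrable variable. Derivatives of regular functions are regular. Their expectations are continuous and may be differentiated under the integral sign.

**Proposition 1** *Expansion with free parameters*

*Let $g$ be regular.*

*(a) Uniformly on compact sets, $P_ng(\theta)-Eg(\theta)=O_p(n^{-1/2})$.*

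*(b) Write $\theta=(a,b)$ and suppose that $Eg(a,b_0)=0$ for all $a$. If $(\hat a,\hat b)\to(a_0,b_0)$, however slowly, then*

$$P_ng(\hat a,\hat b)=P_ng(a_0,b_0)+\{E\,\partial_bg(a_0,b_0)+o_p(1)\}(\hat b-b_0)+o_p(n^{-1/2}).$$

Proof: see Appendix A. $\square$

### 3.2 Robustness of plug-in G-estimators

From now on, a subscript $0$ on a function denotes evaluation at $(\alpha_0,\beta_0,\gamma^*,\psi^*)$.

**Proposition 2** *CAN estimation with an estimated index function*

*Assume (1), and let $S$ be regular, $(\hat\alpha,\hat\beta,\hat\gamma)\to(\alpha_0,\beta_0,\gamma^*)$ and $E(h_0X)\ne0$. Suppose that either*

*(z) $\mathcal A_z$ holds and $\hat\gamma$ is asymptotically linear for $\gamma^*$; or*

*(y) $\mathcal A_y$ holds and $\hat\beta$ is asymptotically linear for $\beta^*$.*

*Then $\hat\psi(\hat\alpha,\hat\beta)$ is asymptotically linear for $\psi^*$. Specifically, with $b=\gamma$ in case (z) and $b=\beta$ in case (y),*

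$$\hat\psi(\hat\alpha,\hat\beta)-\psi^*=\frac{P_nS_0+E(\partial_bS_0)(\hat b-b_0)}{E(h_0X)}+o_p(n^{-1/2}). \tag{4}$$

Proof: see Appendix A. $\square$

Take for instance a fixed index function and $m_y(C;\beta)=\beta^TC$, with $\hat\beta$ the two-stage least squares coefficient of $C$. Under the usual rank and moment conditions, $\hat\beta$ is a smooth function of sample moments. It is hence asymptotically linear for its limit, which is $\beta^*$ under $\mathcal A_y$. The resulting G-estimator is thus asymptotically linear under either working model, and can serve as the preliminary estimator in the next section.

## 4 Empirical efficiency maximisation

### 4.1 The variance criterion

Let $\bar\psi$ be a preliminary estimator of $\psi^*$. Apart from a factor $1/n$, the criterion in VD's expression (19) and its empirical version are

$$V(\alpha,\beta)=\frac{\mathrm{Var}\{S(\alpha,\beta,\gamma^*,\psi^*)\}}{[E\{h(\alpha,\gamma^*)X\}]^2},\qquad V_n(\alpha,\beta)=\frac{\mathrm{Var}_n\{S(\alpha,\beta,\hat\gamma,\bar\psi)\}}{[P_n\{h(\alpha,\hat\gamma)X\}]^2},$$

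with value $+\infty$ where the denominator is zero. Let $(\tilde\alpha,\tilde\beta)$ minimise $V_n$ over a set $A\times B$ of parameter values.

VD leave their regularity conditions largely implicit. We state them as follows.

- **(C1)** $S$ and $S^2$ are regular, and the numerator of $V$ is positive on $A\times B$.
- **(C2)** $(\hat\gamma,\bar\psi)\to(\gamma^*,\psi^*)$. If $\mathcal A_z$ holds, then $\hat\gamma$ is asymptotically linear; otherwise $\bar\psi$ is.
- **(C3)** There is a point $(\alpha_0,\beta_0)\in A\times B$ with $E(h_0X)\neq0$ such that either (i) $(\tilde\alpha,\tilde\beta)\to(\alpha_0,\beta_0)$, or (ii) $A\times B$ is compact and this point is the only minimiser of $V$ on it.
- **(C4)** If $\mathcal A_z$ fails, then $\beta^*$ is interior to $B$ and is identified. That is, $\mathrm{Var}[h_0\{m_y(C;\beta)-m_y(C;\beta^*)\}]>0$ for all other $\beta\in B$, and $\Sigma=\mathrm{Var}\{h_0\,\partial_\beta m_y(C;\beta^*)\}$ is nonsingular.

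Condition (C3)(i) is VD's proviso with the rate deleted, and (C3)(ii) is an alternative under which we prove convergence. Conditions (C2) and (C4) spell out what is used when VD infer from an estimating equation that $\tilde\beta$ is CAN. For a linear outcome model with $\beta^*$ interior, (C4) only asks that $\mathrm{Var}(h_0C)$ be nonsingular. Section 5 shows that the result is false if (C2) or (C3) is simply omitted.

### 4.2 Robustness and efficiency

Let $\mathrm{AVar}(\hat\psi)$ be the variance of the normal limit of $\sqrt n(\hat\psi-\psi^*)$. This is the quantity that VD compute and write as a limit of variances; a ratio such as (2) need not have moments at finite $n$. If the law of $Z$ given $C$ is known and $E\{h(\alpha,\gamma^*)X\}=0$, then (2) and (C1) show that $\sqrt n\,|\hat\psi(\alpha,\beta)-\psi^*|\to\infty$, and we set $\mathrm{AVar}=\infty$.

**Proposition 3** *Double robustness and efficiency within the class (VD, Proposition 8)*

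*Under (C1)–(C4), the estimator $\hat\psi(\tilde\alpha,\tilde\beta)$ is asymptotically linear, and hence CAN, in model $\mathcal M^{const}\cap(\mathcal A_y\cup\mathcal A_z)$. If the law of $Z$ given $C$ is known, then also*

$$\mathrm{AVar}\{\hat\psi(\tilde\alpha,\tilde\beta)\}\le \mathrm{AVar}\{\hat\psi(\alpha,\beta)\}\qquad\text{for all }(\alpha,\beta)\in A\times B.$$

Proof: see Appendix B. $\square$

The two claims are linked by Pythagoras' theorem. Under $\mathcal A_y$, put $\epsilon=Y-m_y(C;\beta^*)-\psi^*X$ and $h=h(\alpha,\gamma^*)$. Then

$$S(\alpha,\beta,\gamma^*,\psi^*)=h\epsilon-h\{m_y(C;\beta)-m_y(C;\beta^*)\}.$$

The first term has mean zero given $(Z,C)$, and the second is a function of $(Z,C)$. They are therefore uncorrelated, so that whenever $E(hX)\ne0$,

$$V(\alpha,\beta)=V(\alpha,\beta^*)+\frac{\mathrm{Var}[h\{m_y(C;\beta)-m_y(C;\beta^*)\}]}{\{E(hX)\}^2}. \tag{5}$$

That the true regression minimises the variance is familiar (Robins, 1994; Cao et al., 2009). The useful point is that (5) holds globally in $\beta$ even when $\mathcal A_z$ fails, in which case $V$ need not be the variance of a consistent estimator.

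## 5 Illustration

The following examples concern the conditions of Proposition 3 and play no part in its proof.

*Linear working models.* Consider VD's leading case, with scalar $Z$, $e=\alpha^TCZ$ and $m_y=\beta^TC$, where $\alpha\ne0$ and $\beta$ are unrestricted. Here $h=\alpha^TH$ with $H=C\{Z-E(Z\mid C;\gamma^*)\}$. Assume (C1), (C2) and $\mathcal A_y$. Let $q=E(HX)$ be nonzero, and let $\Omega=E(HH^T\epsilon^2)$ and each $\mathrm{Var}(hC)$ be nonsingular.

Rescaling $\alpha$ changes neither $V_n$ nor $\hat\psi$, so we may take $A=\{\alpha:|\alpha|=1,\ \alpha^Tq\ge0\}$. For given $\alpha$, the minimising $\beta$ is the least squares slope of $h(Y-\bar\psi X)$ on $hC$, with $h$ evaluated at $\hat\gamma$. By Proposition 1(a), this slope converges to $\beta^*$ uniformly on $A$, so we may take $B$ to be a closed ball around $\beta^*$. By (5) and the Cauchy–Schwarz inequality for $V(\alpha,\beta^*)=\alpha^T\Omega\alpha/(\alpha^Tq)^2$, the only minimiser has $\alpha_0\propto\Omega^{-1}q$ and $\beta_0=\beta^*$. Thus (C3)(ii) and (C4) hold.

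*Slow convergence.* Let $Z_1,Z_2,Z_3,U$ be independent and uniform on $\{-1,1\}$, with the law of $Z$ known and no covariates. Put $X=Z_1+Z_2+U$ and $Y=U$, so that $\psi^*=0$. Take $m_y\equiv0$, any $\sqrt n$-consistent $\bar\psi$, and

$$e=h=\alpha Z_1+(1-\alpha)Z_2+2\alpha(1-\alpha)Z_3,\qquad A=[0,1].$$

Then $E(hX)=1$ and $V(\alpha)=\tfrac34+4(\alpha-\tfrac12)^4$. Proposition 3 applies, with $\tilde\alpha\to\tfrac12$ and asymptotic variance $\tfrac34$.

Now $V_n$ is a ratio of polynomials in $\alpha$ with $\sqrt n$-consistent coefficients, so $V_n''-V''=O_p(n^{-1/2})$ uniformly on $A$. Direct differentiation gives

$$V_n'(\tfrac12)=P_n\{(Z_1-Z_2)(Z_3-\tfrac32U)\}+O_p(n^{-1}).$$

With probability tending to one,

$$0=V_n'(\tilde\alpha)=16(\tilde\alpha-\tfrac12)^3+V_n'(\tfrac12)+o_p(n^{-1/2}).$$

Hence $\tilde\alpha-\tfrac12$ is of exact order $n^{-1/6}$, and the $n^{1/4}$ rate condition fails.

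*Ties.* In the same example take $A=\{0,1\}$, so that one chooses between the equally strong instruments $Z_1$ and $Z_2$. Both numerators of $V_n$ equal $P_n(U-\bar\psi X)^2+O_p(n^{-1})$, while the denominators are $(1+P_nZ_1Z_2+P_nZ_jU)^2$ for $j=1,2$. With probability tending to one, the instrument with the larger value of $P_nZ_jU$ is therefore chosen. By (2), $\sqrt n\,\hat\psi(\tilde\alpha)$ converges in law to the maximum of two independent standard normal variables, which is not normal. A condition such as (C3) is thus needed.

*The preliminary estimator.* Let $X=Z$ be Bernoulli$(\tfrac12)$ and $Y=1+U$, with $U$ an independent random sign. Take the correct outcome model $m_y=\beta$ and the wrongly centred instrument $h=Z-\tfrac14$. The estimator $\bar\psi=P_n(hY)/P_n(hX)$ would be consistent if the IV model were correct, but here it tends to $\tfrac23$. Since $hX=\tfrac34Z$, the numerator of $V_n$ tends to $Eh^2+(\tfrac12-\beta)^2\,\mathrm{Var}(Z)$. Thus $\tilde\beta\to\tfrac12$, and the final estimator tends to $\tfrac13$ although $\psi^*=0$. The preliminary estimator must therefore be consistent under either working model, as (C2) requires.

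## 6 Discussion

In this article, we have derived the efficiency and the double robustness of VD's estimator from the same limiting inequality. The index parameter is free under both working models, so only its convergence matters. The outcome parameter needs an expansion only when the IV model is wrong, and then its estimating equation is itself unbiased whatever the index and the IV model. The proof also covers the criterion based on uncentred second moments: replace variances by second moments and put $c=0$ in Appendix B.

The higher derivatives in (C1) serve only to keep Proposition 1 elementary. A family that is Lipschitz in a bounded Euclidean parameter, with square-integrable envelope and Lipschitz constant, satisfies Proposition 1(a). It also satisfies $(P_n-E)\{g(\hat\theta)-g(\theta_0)\}=o_p(n^{-1/2})$ whenever $\hat\theta\to\theta_0$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Using these facts in Appendix A gives Proposition 3 when (C1) is imposed only on derivatives up to order two.

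Like the original result, ours is pointwise in the data-generating law, and so gives no guarantee under weak instruments or for a growing number of parameters. We have not revisited VD's other results, such as their semiparametric efficiency bounds. The example with ties suggests that inference when the variance criterion has several nearly equal minima deserves further study.

## References

Cao, W., Tsiatis, A.A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, **96**, 723–734.

Hernán, M.A. and Robins, J.M. (2006). Instruments for causal inference: an epidemiologist's dream? *Epidemiology*, **17**, 360–372.

Newey, W.K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, Volume IV, Chapter 36. Elsevier.

Okui, R., Small, D.S., Tan, Z. and Robins, J.M. (2012). Doubly robust instrumental variable regression. *Statistica Sinica*, **22**, 173–205.

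Randles, R.H. (1982). On the asymptotic normality of statistics with estimated parameters. *Annals of Statistics*, **10**, 462–474.

Robins, J.M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, **23**, 2379–2412.

Robins, J.M. (2000). Robust estimation in sequentially ignorable missing data and causal inference models. *Proceedings of the American Statistical Association*, Section on Bayesian Statistical Science 1999, 6–10.

Rubin, D.B. and van der Laan, M.J. (2008). Empirical efficiency maximization: improved locally efficient covariate adjustment in randomized experiments and survival analysis. *International Journal of Biostatistics*, **4**, Article 5.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, **97**, 661–682.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

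van der Vaart, A.W. and Wellner, J.A. (2007). Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series*, **55**, 234–252.

Vansteelandt, S. and Didelez, V. (2015). Robustness and efficiency of covariate adjusted linear instrumental variable estimators. arXiv:1510.01770. A later version appeared in *Scandinavian Journal of Statistics* (2018); our numbering and comparisons refer to the arXiv text.

## Appendix A: Double-robust estimation

*Proof of Proposition 1:* We may treat each component of $g$ separately.

(a) A compact set is covered by finitely many closed cubes in the domain, so after rescaling it suffices to consider $[0,1]^d$. A smooth function on $[0,1]$ satisfies $|f(s)|\le|f(t)|+\int_0^1|f'|$ for all $s,t$. Integrating over $t$ gives $|f(s)|\le\int_0^1(|f|+|f'|)$. Applying this to each coordinate in turn yields a classical elementary form of Sobolev's inequality,

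$$\sup_{[0,1]^d}|f|\le\sum_{J\subseteq\{1,\dots,d\}}\int_{[0,1]^d}|\partial_Jf|,$$

where $\partial_J$ differentiates once in each coordinate in $J$. Take $f=P_ng-Eg$. Each $\partial_Jf(\theta)$ is a centred sample mean, with standard deviation at most $Kn^{-1/2}$ for a constant $K$ that does not depend on $\theta$ or $J$. Hence $E\sup|f|\le2^dKn^{-1/2}$, and (a) follows from Markov's inequality.

(b) Apply the mean value theorem to $P_ng$ along the segment from $(a_0,b_0)$ to $(\hat a,b_0)$, and then along the segment from $(\hat a,b_0)$ to $(\hat a,\hat b)$. With probability tending to one, both lie in a fixed compact neighbourhood of $(a_0,b_0)$.

On the first segment $E\,\partial_ag=\partial_aEg=0$, so the gradient $P_n\partial_ag$ is uniformly $O_p(n^{-1/2})$ by (a). As the segment has length $o_p(1)$, it contributes $o_p(n^{-1/2})$. On the second segment, (a) and continuity give $P_n\partial_bg=E\,\partial_bg(a_0,b_0)+o_p(1)$ uniformly. Adding the two contributions proves (b). $\square$

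*Proof of Proposition 2:* The denominator of (2), evaluated at $\hat\alpha$, tends to $E(h_0X)$ by Proposition 1(a) for $hX=-\partial_\psi S$. By (3), Proposition 1(b) applies to the numerator, with $a=(\alpha,\beta)$ and $b=\gamma$ in case (z), and with $a=(\alpha,\gamma)$ and $b=\beta$ in case (y). Since $\hat b-b_0=O_p(n^{-1/2})$, this gives (4). Asymptotic linearity follows because $ES_0=0$ and $\hat b$ is asymptotically linear. $\square$

## Appendix B: Empirical efficiency maximisation

*Proof of Proposition 3:*

*The limiting inequality.* Apply Proposition 1(a) to $S$, $S^2$ and $hX$, and use $(\hat\gamma,\bar\psi)\to(\gamma^*,\psi^*)$. This shows that $1/V_n$ converges to the continuous function $1/V$, uniformly on compact sets on which the numerator of $V$ is positive. Under (C3)(ii), $1/V$ is bounded away from its maximum on $A\times B$ outside any neighbourhood of $(\alpha_0,\beta_0)$, so the maximiser $(\tilde\alpha,\tilde\beta)$ of $1/V_n$ converges to that point. Thus (C3)(i) holds in either case. Letting $n\to\infty$ in $1/V_n(\tilde\alpha,\tilde\beta)\ge1/V_n(\alpha,\beta)$ gives

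$$V(\alpha_0,\beta_0)\le V(\alpha,\beta)\qquad\text{for all }(\alpha,\beta)\in A\times B. \tag{6}$$

*Model $\mathcal A_z$ correct.* Case (z) of Proposition 2 shows that $\hat\psi(\tilde\alpha,\tilde\beta)$ is asymptotically linear. If the law of $Z$ given $C$ is known, then $\hat b=b_0$ in (4), so its asymptotic variance is $V(\alpha_0,\beta_0)$. For fixed $(\alpha,\beta)$, the same formula gives $\mathrm{AVar}\{\hat\psi(\alpha,\beta)\}=V(\alpha,\beta)$, both sides being infinite if $E(hX)=0$. The efficiency claim is therefore (6).

*Only model $\mathcal A_y$ correct.* By (6), $V(\alpha_0,\beta_0)\le V(\alpha_0,\beta^*)$. By (5) and (C4), this forces $\beta_0=\beta^*$. In view of case (y) of Proposition 2, it remains to show that $\tilde\beta$ is asymptotically linear.

Let $D=\partial_\beta S=-h\,\partial_\beta m_y$, which is a function of $(Z,C)$. With an additional vector parameter $c$, define the regular function

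$$g=S(D-c)=\tfrac12\,\partial_\beta(S^2)-cS.$$

With probability tending to one, $\tilde\beta$ is an interior minimiser of $\mathrm{Var}_n\{S(\tilde\alpha,\beta,\hat\gamma,\bar\psi)\}$, since the denominator of $V_n$ does not involve $\beta$. Setting the gradient to zero gives $P_ng=0$ at $(\tilde\alpha,\tilde\beta,\hat\gamma,\bar\psi,\hat c)$, where $\hat c=P_nD(\tilde\alpha,\tilde\beta,\hat\gamma)$. By Proposition 1(a), $\hat c\to c_0=ED_0$.

By (3), $g$ has mean zero at $(\beta,\psi)=(\beta^*,\psi^*)$ for all $(\alpha,\gamma,c)$. Also by (3), $E(S_0\,\partial_\beta D_0)=0$, so that at $c=c_0$,

$$E\,\partial_\beta g_0=E\{(D_0-c_0)D_0^T\}=\mathrm{Var}(D_0)=\Sigma.$$

Proposition 1(b), with $a=(\alpha,\gamma,c)$ and $b=(\beta,\psi)$, now gives

$$0=P_ng_0+\{\Sigma+o_p(1)\}(\tilde\beta-\beta^*)+\{E\,\partial_\psi g_0+o_p(1)\}(\bar\psi-\psi^*)+o_p(n^{-1/2}).$$

Here $Eg_0=0$, $\Sigma$ is nonsingular by (C4), and $\bar\psi$ is asymptotically linear by (C2). Solving for $\tilde\beta-\beta^*$ shows that $\tilde\beta$ is asymptotically linear for $\beta^*$, as required. $\square$
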